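# A Nearly Linear Time Method for Generalized Linear Fractional Programming with Fixed Numbers of Variables and Terms

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization over a polytope in $\mathbb R^N$ of a signed sum of $p$ products of powers of positive affine ratios. All data, including the exponents, are rational and written in binary. The branch-and-bound algorithm of Jiao and Shang has an iteration bound of order $\varepsilon^{-N}$ for this problem. We give a deterministic algorithm whose running time, for fixed $N$ and $p$, is polynomial in the numbers of constraints and ratios and nearly linear in $\ell$. Here $\ell$ is the input length plus the number of bits of accuracy, measured against the largest term. No nondegeneracy is assumed. The dependence on the accuracy is optimal up to a power of $\log\ell$. Under the Exponential Time Hypothesis, the degree of any polynomial time bound must grow linearly with $N$, even for two ratios.

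**Keywords** Generalized linear fractional programming · Global optimization · Khovanskii–Rolle method · Bit complexity

**Mathematics Subject Classification** 90C26 · 90C32 · 68Q25

## 1 Introduction

We study the generalized linear fractional programming problem

$$
(\mathrm{GLFP}):\quad \max\ g(x)=\sum_{j=1}^p\alpha_j\prod_{t=1}^{T_j}\left(\frac{c_{jt}^\top x+d_{jt}}{e_{jt}^\top x+f_{jt}}\right)^{\gamma_{jt}}\quad\text{s.t. } x\in D=\{x\in\mathbb R^N\mid Ax\le b\}.
$$

The set $D$ is nonempty and bounded, $A$ has $M$ rows, $\alpha_j\neq0$, $T_j\ge1$, and all numerators and denominators are positive on $D$. The data are rational, of total binary length $L$. Let $S=\sum_jT_j$, and let $r\le\min\{N,2S\}$ be the rank of the family of all vectors $c_{jt},e_{jt}$. Let $\Lambda$ be the largest absolute value that any of the $p$ terms takes on $D$.

Given a power of two $\delta\le1/2$, we seek a rational $\hat x\in D$ with

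$$
g(\hat x)\ge\max_Dg-\delta\Lambda, \tag{1}
$$

and we put $\ell=L+\log_2(1/\delta)$. Absolute error $\varepsilon$ corresponds to $\delta\approx\varepsilon/\Lambda$. If all $\alpha_j$ are positive, (1) implies relative error $\delta$.

The model contains sums of linear ratios and linear multiplicative programs [2], and it is NP-hard even for a product of two affine functions [3]. Jiao and Shang [1, Theorem 6] proved that their branch-and-bound algorithm finds an $\varepsilon$-optimal point within

$$
2^{\sum_{i=1}^N\lceil\log_2(N\lambda w_i/\varepsilon)\rceil}-1 \tag{2}
$$

iterations. Here the $w_i$ are the side lengths of the initial box and $\lambda$ is a constant of Lipschitz type. Later methods branch in an outer space [4, 5], and approximation schemes exist for several classes with a fixed number of ratios or factors [6, 7]. Their worst-case bounds are also powers of $1/\varepsilon$.

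High accuracy has been studied in related settings. Renegar's algorithm for polynomial problems [8] is nearly linear in the number of digits. It is polynomial in the degree, however, and here the degree is exponential in the length of the exponents. The maximum of a polynomial-time computable analytic function can be computed in time polynomial in the number of digits [9], but combining Taylor approximation with algebraic algorithms gives a power of $\ell$ that grows with the dimension. Pébay, Rojas and Thompson [10] optimize, to high precision, sums of $N+2$ monomials with real exponents. Jindal and Sagraloff [11] cover the real roots of a sparse polynomial in one variable in time nearly linear in the precision.

Our main result (Theorem 4) is that (1) can be achieved in

$$
M^{O(N)}\cdot2^{O(n^4)}S^{O(n^2)}\cdot\ell\,(\log\ell)^{p+O(1)},\qquad n=p+r, \tag{3}
$$

bit operations, with absolute implied constants. The exponent of $\ell$ is one in every dimension. As a function of $\varepsilon$, the number of subproblems falls from $\varepsilon^{-N}$ in (2) to $(\log\log(1/\varepsilon))^p$, where our subproblems are polynomial systems in at most $n$ unknowns. We know of no earlier bound for (GLFP) that is nearly linear in $\ell$ for fixed $N$ and $p$, or for fixed $N$ and $S$.

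The method removes one transcendental equation at a time and works on the curve defined by the others. This idea is due to Khovanskii [12]. Bates and Sottile [13] turned it into a continuation algorithm for general fewnomial systems and bounded the number of curves traced. Our contribution is a search that replaces curve tracing and uses only $O(\log\ell)$ rounds of intersections with hypersurfaces. It borrows two further ideas: Ye's combination of bisection on a logarithmic scale with Newton's method [14], and counting zeros by topological degree [15].

Section 2 develops the search. Section 3 applies it to (GLFP) and proves correctness and the bound (3). Section 4 gives lower bounds, and Section 5 concludes.

## 2 Two-Level Search Method for Logarithmic Systems

A *logarithmic system of order* $k\le n$ is a map $\Phi:(0,\infty)^n\to\mathbb R^n$ of the form

$$
\Phi_i=Q_i+\sum_{h=1}^ma_{ih}\ln q_h\quad(i\le k),\qquad \Phi_i=Q_i\quad(i>k).
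$$

The $Q_i$ are polynomials, and the $q_h$ are nonzero affine functions with nonnegative coefficients. In this section $\ell\ge2$ is any bound on the bit length of the rational coefficients, and $d\ge\max\{2,n,m,\deg Q_i\}$. Put

$$
\Delta=\det D\Phi,\qquad U=\{z>0\mid\Delta(z)\ne0\},\qquad \omega=1+\sum_{i=1}^n(z_i^2+z_i^{-2})+\Delta^{-2}.
$$

The sublevel sets of $\omega$ are compact subsets of $U$. To *solve $\Phi$ at precision $\ell$* means to list distinct zeros of $\Phi$ in $U$, including all zeros with $\omega\le2^\ell$. Each listed zero is represented by a positive rational point within distance $2^{-\ell}$.

We use three known tools.

**(T1)** [12; 16, Sect. 3] Consider Pfaffian functions on $\mathbb R^{n'}$ of degree at most $\beta$, with a common chain of order $s$ and degree at most $\alpha$. Their common zero set has at most $2^{O(s^2)}(n'(\alpha+\beta))^{O(n'+s)}$ connected components.

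Consequently, a subset of $(0,\infty)^n$ defined by some of the equations $\Phi_i=0$ and by $O(n)$ real polynomial equations and inequalities of degree $O(nd)$ has at most $2^{O(n^2)}d^{O(n)}$ components. To see this, substitute $z_i=e^{\zeta_i}$, and use the chain consisting of the $e^{\zeta_i}$, the function $1/\prod_hq_h$, and the $k$ sums $\sum_ha_{ih}\ln q_h$. Replace $P\ge0$ by $P=y^2$ and $P>0$ by $Py^2=1$, with a new variable $y$ each time.

**(T2)** [8]; see also [17, Ch. 12] and [18]. Let $n$ polynomials in $n$ variables have degree at most $d$ and $B$-bit coefficients. In time $d^{O(n)}B(\log B)^{O(1)}$ one can list rational points that approximate every isolated real zero of norm at most $2^B$ to within $2^{-B}$.

**(T3)** [19] Arithmetic, logarithms and exponentials can be evaluated to $B$ bits in time $B(\log B)^{O(1)}$.

Put $H=2^{n^3}d^n$. We write $O^*(\ell)$ for an explicit bound of the form $H^{O(1)}\ell$.

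**Theorem 1** *A logarithmic system of order $k$ can be solved at precision $\ell$ in $H^{O(k+1)}\ell(\log\ell)^{k+O(1)}$ bit operations, using at most $H^{O(k)}(\log\ell)^k$ applications of (T2).*

The proof is by recursion on $k$ and occupies the rest of this section. Each level of the recursion multiplies the degree by $O(n)$, so all degrees stay below $2^{O(n^2)}d$. We may therefore keep the value of $H$ of the original system. We also fix one integer $K=H^{O(1)}$ that bounds, by (T1), the number of components of every set considered below. In particular, $\Phi$ has at most $K$ zeros in $U$.

### 2.1 Estimates and cuts

Let $\Pi=\prod_iz_i\prod_hq_h$ and $W=\Pi^{n+1}\Delta$. Then $W$ is a polynomial of degree $O(nd)$. The function $\omega$ and the entries of $D\Phi$ and $D\Phi^{-1}$ have the form $P/W^e$, with $e=O(1)$ and $\deg P=O(nd)$. This form is preserved by forming sums and by a bounded number of products and differentiations.

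For $k\ge1$ let $V$ be the $k$th column of $D\Phi^{-1}$, and write $V\theta=\nabla\theta\cdot V$.

Where $\omega\le2^{\ell+5}$, the numbers $z_i$, $q_h$ and $|W|$ lie between $2^{-O^*(\ell)}$ and $2^{O^*(\ell)}$. Hence there is an integer $B=O^*(\ell)$, $B\ge\ell+n+5$, with the following property.

> **(E)** If $\omega(z)\le2^{\ell+5}$, the ball of radius $2^{-B}$ about $z$ lies in $U$. On this ball $\Phi$, $D\Phi^{-1}$, $\omega$, $V$, $(DV)V$ and their first two derivatives have norm at most $2^B$.

**Removing false candidates.** It suffices to find a list of rational points that approximates every zero with $\omega\le2^\ell$ to within $2^{-7B}$.

Indeed, keep those points $\tilde z\in U$ for which $\omega(\tilde z)\le2^{\ell+1}$ and $|\Phi(\tilde z)|$, computed with error $2^{-6B}$, is at most $2^{1-6B}$. By (E), the required approximations survive. By (E) and the contraction principle, $\Phi$ is injective on the ball of radius $2^{-3B}$ about a survivor and has a zero within $2^{-4B}$ of it. Two survivors therefore represent the same zero exactly when their distance is at most $2^{1-4B}$, and we delete repetitions. Together with (T2), this settles the case $k=0$.

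Now let $k\ge1$, and put

$$
s=\Phi_k,\qquad\Gamma=\{z\in U\mid\Phi_i(z)=0\text{ for }i\ne k\},\qquad\Gamma_0=\Gamma\cap\{\omega\le2^{\ell+5}\}.
$$

The set $\Gamma$ is a smooth curve, $V$ is tangent to it, and $Vs=1$. So each component of $\Gamma$ is an open arc parametrized by $s$, and $V$ acts on it as $d/ds$. The zeros of $\Phi$ in $U$ are the points of $\Gamma$ with $s=0$.

Fix a zero $z^*$ with $\omega(z^*)\le2^\ell$. Since $|D\Phi\,V|=1$, some coordinate function $t$ satisfies $|Vt(z^*)|\ge2^{-2B}$. The algorithm tries all $n$ coordinates. Define

$$
\nu=2^{-4B},\quad\theta_1=(Vt)^2+\nu^2,\quad\theta_2=(V^2t)^2+\nu^2,\quad\chi=\frac1{50K},\quad\tau=2^{-B-1}\chi .
$$

On $\Gamma_0$ we have $\nu^2\le\theta_i\le2^{2B+1}$.

Let $\theta\in\{\omega,\theta_1,\theta_2,t\}$, and let $a$ be a rational number of $O^*(\ell)$ bits. Replacing $\Phi_k$ by the polynomial $W^e(\theta-a)$ gives a system of order $k-1$. By Cramer's rule, its Jacobian determinant on $\Gamma\cap\{\theta=a\}$ is $W^e\Delta\,V\theta$.

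We solve this system recursively at a sufficiently large precision $\ell'=O^*(\ell)$, and retain the zeros whose approximations lie in $U$ and have $\omega\le2^{\ell+4}$. We call this operation the *cut* $\theta=a$. By (E), it returns at most $K$ distinct points of $\Gamma_0\cap\{\theta=a\}$, including all those with

$$
\omega\le2^{\ell+3}\quad\text{and}\quad|V\theta|\ge\tau\nu^2. \tag{4}
$$

All numerical margins below are at least $2^{-O^*(\ell)}$ and do not depend on $\ell'$. We take $\ell'$ large enough to resolve them.

### 2.2 Choice of levels

The algorithm tries all triples $(\rho,\kappa_1,\kappa_2)$ such that $\rho/2^{\ell+1}$, $\kappa_1$ and $\kappa_2$ belong to $\{1+j/(4K)\mid0\le j<4K\}$. We claim that one triple has the following properties, for $i=1,2$ and all $a\in\kappa_i2^{\mathbb Z}$.

- **(a)** On $\Gamma\cap\{|\ln\omega-\ln\rho|\le\chi\}$, we have $|V\ln\omega|>\tau$ and $s\neq0$.
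- **(b)** On $\Gamma_0\cap\{\theta_i=a^2\}$, we have $|V\ln\theta_i|>\tau$.
- **(c)** At all points of $\Gamma_0$ with $s=0$ or $\omega=\rho$, we have $|\ln\theta_i-\ln a^2|>2\chi$.

For $\theta\in\{\omega,\theta_1,\theta_2\}$, the set $\Gamma_0\cap\{|V\ln\theta|\le\tau\}$ has at most $K$ components. Since $|s|\le2^B$, the function $\ln\theta$ varies by at most $\chi$ on each of them. Mark one value of $\ln\theta$ from each component, and also mark its values at the zeros of $\Phi$ in $\Gamma_0$.

For $\theta=\omega$ this gives at most $2K$ marks. The $4K$ candidates for $\ln\rho$ are at least $1/(8K)>4\chi$ apart. Hence one candidate is farther than $2\chi$ from every mark, which gives (a).

By (a), the points of $\Gamma$ with $\omega=\rho$ are isolated, so there are at most $K$ of them. Mark the values of $\ln\theta_i$ at these points as well, for a total of at most $3K$ marks. The $4K$ candidate sets $2\ln\kappa_i+(\ln4)\mathbb Z$ are more than $4\chi$ apart. So one of them is farther than $2\chi$ from every mark, which gives (b) and (c).

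Two further margins follow. By (E), there is $\sigma=2^{-O^*(\ell)}\le1$ such that, starting from any point of $\Gamma$ with $\omega\le2\rho$, we can change $s$ by up to $\sigma$ in either direction while staying in $\Gamma_0$ and changing $\ln\omega$ and $\ln\theta_i$ by less than $\chi/2$.

- **(d)** At a point of $\Gamma$ with $\omega=\rho$, or with $\theta_i=a^2$ and $\omega\le2\rho$, we have $|s|>\sigma$. In the second case we also have $|\ln\omega-\ln\rho|>\tau\sigma$.

If the first assertion failed, we could move to a zero of $\Phi$, contradicting (a) or (c). If the second failed, (a) would let us reach $\omega=\rho$ by changing $s$ by at most $\sigma$, contradicting (c).

### 2.3 First level: the size of two derivatives

Fix $i\in\{1,2\}$. For $a\in\kappa_i2^{\mathbb Z}$, let $J(a)$ be the number of zeros of $\Phi$ in the compact set

$$
\Gamma\cap\{\omega\le\rho,\ \theta_i\le a^2\}.
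$$

By (a)–(c), this set is a finite union of nondegenerate closed arcs. At each endpoint exactly one of the two inequalities is tight. Call the corresponding function $\theta_z$. The number $V\theta_z(z)$ is negative at the initial endpoint of an arc and positive at its final endpoint. Since $s$ increases along the arc and does not vanish at its endpoints,

$$
J(a)=\frac12\sum_{z\text{ endpoint}}\operatorname{sgn}\big(V\theta_z(z)\big)\operatorname{sgn}s(z).
$$

By (4), the cuts $\omega=\rho$ and $\theta_i=a^2$ return all endpoints. By (a)–(d), the approximations suffice to decide which returned points are endpoints and to determine all signs. Thus two cuts compute $J(a)$ exactly.

The function $J$ is nondecreasing and at most $K$. There are $O(B)$ levels $a\in\kappa_i2^{\mathbb Z}\cap[\nu/2,2^{B+2}]$, and $J$ vanishes at the smallest. For each $j=1,\dots,K$, find by bisection the least of these levels with $J(a)\ge j$, if there is one, and record $a/2$. This takes $O(K\log B)$ cuts.

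The zero $z^*$ causes a jump of $J$. Hence one of the at most $K$ recorded numbers, say $a_i$, satisfies

$$
a_i^2<\theta_i(z^*)<4a_i^2 .
$$

The algorithm tries all recorded pairs $(a_1,a_2)$.

### 2.4 Second level: quadratic convergence

Let $I$ be the component containing $z^*$ of

$$
\Gamma\cap\{\omega\le\rho,\ a_i^2\le\theta_i\le4a_i^2\ (i=1,2)\}.
$$

Let $Y$ be the set of at most $5K$ points returned by the five cuts at these bounds. By (a), (b) and (4), $Y$ contains both endpoints of $I$. Put $R=a_1/a_2$. We claim that on $I$

$$
a_1/2\le|Vt|\le2a_1,\qquad|V^2t|\le2a_2,\qquad|s|\le4R. \tag{5}
$$

The first two bounds follow from the definition of $I$ and from $a_1\ge|Vt(z^*)|/2\ge2\nu$. For the third there are two cases.

- If $a_2\ge2\nu$, then $|V^2t|\ge a_2/2$ on $I$. So $Vt$ is monotone on $I$, and it varies by at most $2a_1$ because it has constant sign. Hence $I$ has $s$-length at most $4R$.
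- If $a_2<2\nu$, then $4R\ge|Vt(z^*)|/\nu\ge2^{2B}\ge|s|$.

Set $h_j=(R/8)\,2^{-2^j}$, so that $h_{j+1}=8h_j^2/R$. In round $j$ we hold a set $\mathcal T_j$ of $O(K)$ integer multiples of $a_1h_j/4$, with the invariant

$$
|T-t(z^*)|\le a_1h_j/2\quad\text{for some }T\in\mathcal T_j. \tag{6}
$$

For $\mathcal T_0$, take all multiples of $a_1h_0/4$ within $9a_1R$ of the computed values $t(z)$, $z\in Y$. By (5), the $t$-coordinates of the endpoints of $I$ are within $8a_1R$ of $t(z^*)$, so (6) holds.

In round $j$, perform the cuts $t=T$ for all $T\in\mathcal T_j$. Keep the returned points whose computed values satisfy $|s|\le3h_j/2$ and $a_1/3\le|Vt|\le3a_1$. Let $Y_j$ consist of the kept points together with $Y$.

*The set $Y_j$ contains a point of $I$ with $|s|\le h_j$.* Take $T$ as in (6). If $T\in t(I)$, the point of $I$ with $t=T$ satisfies (4), and it has $|s|\le h_j$ by (5). It is therefore returned and kept. If $T\notin t(I)$, an endpoint of $I$ has its $t$-coordinate between $t(z^*)$ and $T$, and this endpoint has $|s|\le h_j$.

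*The set $Y_j$ has at most $70K$ points.* A kept point has $|s|\le2h_j$ and lies in $\Gamma_0\cap\{a_1/4\le|Vt|\le4a_1\}$. On each of the at most $K$ components of this set, $t$ is strictly monotone. The part of a component with $|s|\le2h_j$ has $t$-range of length at most $16a_1h_j$, so it contains at most $65$ kept points.

For each $z\in Y_j$, put into $\mathcal T_{j+1}$ one multiple of $a_1h_{j+1}/4$ that lies within $a_1h_{j+1}/4$ of the Newton prediction $t(z)-s(z)Vt(z)$. For $z\in I$ with $|s(z)|\le h_j$, Taylor's formula and (5) give

$$
|t(z)-s(z)Vt(z)-t(z^*)|\le a_2h_j^2=a_1h_{j+1}/8 .
$$

Hence (6) holds in the next round.

Stop at the first $j$ with $h_j\le2^{-9B}$. Then $j=O(\log B)$, and all numbers used have $O^*(\ell)$ bits. Since $|V|\le2^B$, the approximations to the points of $Y_j$ include one within $2^{-7B}$ of $z^*$.

**Proof of Theorem 1** Run both levels for every choice of $t,\rho,\kappa_1,\kappa_2,a_1,a_2$, collect the outputs, and remove false candidates as in Section 2.1. Every zero with $\omega\le2^\ell$ is found for some choice.

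A wrong choice costs no more than a correct one. All tests are made on rational approximations, each bisection has $O(\log B)$ steps whatever answers it receives, and the bound $|Y_j|\le70K$ holds for every choice.

Thus a system of order $k$ requires $H^{O(1)}\log\ell$ calls of order $k-1$ at precision $H^{O(1)}\ell$. By (T3), the remaining work is $H^{O(1)}\ell(\log\ell)^{O(1)}$. At every depth the precision is at most $H^{O(k)}\ell$, whose logarithm is at most $H^{O(1)}\log\ell$. Multiplying over the $k$ levels gives both bounds. ∎

## 3 Algorithm and Its Global Convergence

We return to (GLFP), with $n=p+r\le3S$ and $H=2^{n^3}d^n$ for a suitable $d=O(S)$. Write the $j$th term of $g$ as $\operatorname{sgn}(\alpha_j)e^{\psi_j(x)}$, so that $\ln\Lambda=\max_j\max_D\psi_j$.

By Cramer's rule, the coordinates of the vertices of $D$ have $O(L)$ bits, and so do the values of the numerators and denominators at the vertices. Hence the diameter of $D$, and the values $|\psi_j|$ and $|\nabla\psi_j|$ on $D$, are at most $2^{O(L)}$.

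Theorem 1 finds only well-conditioned zeros in an orthant. Three operations bring (GLFP) into that setting.

First, we reduce to simplices. Enumerate the vertices and faces of $D$, and form a pulling triangulation. It has at most $M^N$ maximal simplices, since distinct ones correspond to distinct complete flags of faces. Let $\mathcal S$ consist of all faces of these simplices of dimension at most $r$. The family $\mathcal S$ has $M^{O(N)}$ members and is computed in time $M^{O(N)}L(\log L)^{O(1)}$.

The vector $(\psi_1,\dots,\psi_p)$ depends only on a linear image of $x$ of dimension $r$. By Carathéodory's theorem, every value it takes on $D$ is taken on a member of $\mathcal S$.

Second, we keep the terms away from zero, since they may be doubly exponentially small. Put $\eta=\delta/(100p)$, and let $y=E(w)$ be the unique positive solution of

$$
\ln y-\eta/y=w .
$$

We have $e^w=ye^{-\eta/y}\in[y-\eta,y]$ and $E'(w)=y^2/(y+\eta)$. For $w\le0$ it follows that

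$$
0\le E(w)-e^w\le\eta,\qquad\frac{\eta}{1+|w|}\le E(w)\le2,\qquad0<E'(w)\le2. \tag{7}
$$

For an integer $\mu\ge\ln\Lambda$ of $O(L)$ bits, define

$$
F_\mu=\sum_{j=1}^p\operatorname{sgn}(\alpha_j)E(\psi_j-\mu).
$$

Then $|F_\mu-e^{-\mu}g|\le\delta/100$ on $D$.

Third, we perturb the objective so that a maximizer becomes nondegenerate. This is done in the proof of the next theorem. The counting of grid cells there is Vitushkin's argument; see [20].

**Theorem 2** *Let $F$ be $F_\mu$ or one of the $\psi_j$, and let $X\in\mathcal S$. In time $N^{O(1)}H^{O(n)}\ell(\log\ell)^{p+O(1)}$ one can list rational points of $X$, one of which satisfies $F\ge\max_XF-\delta/100$.*

**Proof** The case of a single point is trivial. Otherwise we write $r$ for $\dim X$, which can only decrease the bounds. Let $x^0,\dots,x^r$ be the vertices of $X$, and for $v\in(0,\infty)^r$ put

$$
x(v)=\frac{x^0+\sum_iv_ix^i}{1+\sum_iv_i}.
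$$

The denominator cancels in each ratio. Therefore $\psi_j(x(v))=\sum_ha_{jh}\ln q_h(v)$, where the at most $2S+p$ affine functions $q_h$ have nonnegative $O(L)$-bit coefficients. The constants $|\alpha_j|$ are included among them.

*Penalty.* By (7), some $R_0=2^{O(L)}$ bounds both $|F|$ on $D$ and the product of the diameter of $D$ with the Lipschitz constant of $F$. Choose $\zeta=2^{-O(\ell)}$ with $(R_0+3r(r+1))\zeta\le\delta/200$. Put $\xi=\zeta^2$ and

$$
G(v)=F(x(v))-\xi\sum_i(v_i+v_i^{-1}).
$$

For $c\in[0,\xi]^r$, the function $G(v)-c^\top v$ has a maximizer $v^c$ in the open orthant, and $\nabla G(v^c)=c$.

Move a maximizer of $F$ on $X$ the fraction $\zeta$ of the way to the barycenter. The resulting point has coordinates with $v_i^{\pm1}\le(r+1)/\zeta$. Comparing $v^c$ with this point gives

$$
G(v^c)\ge\max_XF-\delta/200 .
$$

Consequently,

$$
F(x(v^c))\ge\max_XF-\delta/200,\qquad(v_i^c)^{\pm1}\le R_1:=(2R_0+1)/\xi. \tag{8}
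$$

*Critical equations.* For $F=F_\mu$, introduce $u_j=1/E(\psi_j-\mu)$. These numbers are the unique positive solutions of

$$
\eta u_j+\ln u_j+\psi_j(x(v))-\mu=0,\qquad j=1,\dots,p. \tag{9}
$$

Since $E'(\psi_j-\mu)=1/(u_j(1+\eta u_j))$, the gradient of $G$ is a rational function of $(u,v)$ with positive common denominator

$$
\Theta=\prod_hq_h\prod_iv_i^2\prod_ju_j(1+\eta u_j).
$$

Thus (9), together with

$$
\Theta\,(\nabla G-c)=0, \tag{10}
$$

is a logarithmic system of order $p$ and degree $O(S)$ in $p+r$ unknowns. At a zero, taking a Schur complement gives

$$
|\Delta|=\Theta^r\,|\det\nabla^2G|\prod_j(\eta+u_j^{-1}). \tag{11}
$$

For $F=\psi_j$, omit $u$ and (9), and obtain a system of order zero.

*A nondegenerate maximizer.* For $\tau_0>0$, let

$$
Z=\nabla G\big(\{v\in(0,R_1]^r\mid|\det\nabla^2G(v)|\le\tau_0\}\big).
$$

The area formula gives $\operatorname{vol}Z\le\tau_0R_1^r$.

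The intersection of $Z$ with an axis-parallel affine subspace is a continuous image of a set of the kind covered by (T1), in the variables $(u,v)$. It therefore has at most $K_0=H^{O(1)}$ components. Put

$$
q=8^rK_0+1,\qquad h=\xi/q,\qquad\tau_0=\tfrac12(h/R_1)^r .
$$

We claim that the grid $\mathcal C=h\{1,\dots,q\}^r$ is not contained in $Z$.

Since $\operatorname{vol}Z<h^r$, there is a shift $o\in(0,h)^r$ for which $o+h\{0,\dots,q\}^r$ avoids $Z$. This shifted grid defines $q^r$ closed cubes, each containing a point of $\mathcal C$.

Suppose that every cube meets $Z$. In each cube choose a face of least dimension that meets $Z$. This face has positive dimension, and its relative boundary avoids $Z$. Its relative interior therefore contains a whole component of the intersection of $Z$ with its affine hull.

There are at most $2^r(q+1)^{r-1}$ such affine hulls, and each face belongs to at most $2^r$ cubes. Hence

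$$
q^r\le4^r(q+1)^{r-1}K_0\le8^rK_0\,q^{r-1},
$$

which contradicts the choice of $q$.

*Computation.* For $c\in\mathcal C\setminus Z$, we have $|\det\nabla^2G(v^c)|>\tau_0$. By (7), (8) and (11), the corresponding zero of (9)–(10) has $\omega\le2^{O^*(\ell)}$.

For each of the $H^{O(n)}$ vectors $c\in\mathcal C$, solve (9)–(10) by Theorem 1 at a sufficiently large precision $O^*(\ell)$. List $x(\tilde v)$ for every approximation $(\tilde u,\tilde v)$ returned. These points lie in $X$ because $\tilde v>0$. The function $F(x(v))$ is $2^{O(L)}$-Lipschitz on the orthant, so by (8) one of the listed points has the required accuracy. ∎

### 3.1 The algorithm

**Algorithm 1**

**Step 1 (Covering)** Construct $\mathcal S$.

**Step 2 (Scaling)** Apply Theorem 2, with $1/2$ in place of $\delta$, to every $\psi_j$ on every $X\in\mathcal S$. Evaluate $\psi_j$ at the listed points with error at most $1/4$. Let $\tilde\mu$ be the largest value computed, and set $\mu=\lceil\tilde\mu+1/2\rceil$.

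**Step 3 (Searching)** Apply Theorem 2 to $F_\mu$ on every $X\in\mathcal S$.

**Step 4 (Selecting)** Evaluate $e^{-\mu}g$ with error at most $\delta/100$ at the points listed in Step 3. Return a point $\hat x$ with the largest computed value.

### 3.2 Convergence analysis

**Theorem 3** *Algorithm 1 returns a rational point $\hat x\in D$ satisfying (1).*

**Proof** Step 2 gives $\ln\Lambda-1/2\le\tilde\mu\le\ln\Lambda+1/4$. Hence $\ln\Lambda\le\mu\le\ln\Lambda+2$, and Step 3 is applicable.

The maximum of $F_\mu$ on $D$ is attained on a member of $\mathcal S$. So some listed point is within $\delta/100$ of this maximum. Passing between $F_\mu$ and $e^{-\mu}g$ loses at most $2\delta/100$, and the selection in Step 4 loses at most another $2\delta/100$. Therefore

$$
\max_Dg-g(\hat x)\le e^\mu\delta/20\le e^2\delta\Lambda/20\le\delta\Lambda .\qquad∎
$$

### 3.3 Computational complexity

**Theorem 4** *Let an instance of (GLFP) satisfy the assumptions of Section 1, and let $n=p+r$. Algorithm 1 finds a feasible rational point satisfying (1) in*

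$$
M^{O(N)}\,2^{O(n^4)}S^{O(n^2)}\,\ell\,(\log\ell)^{p+O(1)}
$$

*bit operations. It solves at most $M^{O(N)}2^{O(n^4)}S^{O(n^2)}(\log\ell)^p$ polynomial systems, each in at most $n$ unknowns. For a power of two $\varepsilon$, a point within absolute error $\varepsilon$ of the optimum can be found within the same bounds, with $\ell=L+\log_2(2+\Lambda/\varepsilon)$.*

**Proof** Steps 2 and 3 apply Theorem 2 at most $(p+1)M^{O(N)}$ times, and $H^{O(n)}=2^{O(n^4)}S^{O(n^2)}$. The number of polynomial systems follows from Theorem 1 and $|\mathcal C|=H^{O(n)}$.

The evaluations in Steps 2 and 4 need logarithms to $O(\ell)$ bits and exponentials of the nonpositive numbers $\psi_j-\mu$. An exponential whose argument is below $-C\ell$, for a suitable constant $C$, is replaced by zero. By (T3), these evaluations fit within the bound.

Finally, Steps 1 and 2 do not use $\delta$. For absolute error $\varepsilon$, choose $\delta$ after Step 2 as a power of two between one quarter of $\min\{1/2,\varepsilon e^{-\mu}\}$ and this minimum. Then $\delta\Lambda\le\varepsilon$ and $\log(1/\delta)=O(\log(2+\Lambda/\varepsilon))$. ∎

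**Remark 1** For fixed $N$ and $p$, the running time is $(MS)^{O(1)}\ell(\log\ell)^{O(1)}$. For arbitrary $N$, it is at most $2^{O(S^4)}M^{O(N)}\ell(\log\ell)^{p+O(1)}$, because $n\le3S$.

**Remark 2** Constant terms of $g$ may be deleted. Once this is done, the definition of $\lambda$ in [1, Eq. (17)] gives $\Lambda\le2^{O(L)}\lambda$. Thus $\ell=O(L+\log(2+\lambda/\varepsilon))$, and Theorem 4 replaces the factor $(\lambda/\varepsilon)^N$ in (2) by a nearly linear function of $L+\log(2+\lambda/\varepsilon)$.

## 4 Worst-Case Examples

The constants in (3) are too large for a meaningful numerical comparison, and we report no experiments. We give instead two constructions that limit further improvement.

**Example 1** Maximize $g(x)=-x-2/x$ on $[1,2]$. The error at $x$ equals $(x-\sqrt2)^2/x$. A fraction in $[1,2]$ with denominator $q$ is at distance at least $1/(4q^2)$ from $\sqrt2$. Hence every $\varepsilon$-optimal fraction has $q\ge\varepsilon^{-1/4}/3$, and writing it down takes $\Omega(\log(1/\varepsilon))$ steps. The dependence on the accuracy in Theorem 4 is therefore optimal up to the power of $\log\ell$.

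The second construction concerns the factor $M^{O(N)}$. It follows Matsui's idea of testing integrality against a parabola [3], using a polytope similar to a deformed product [21].

**Theorem 5** *Assume the Exponential Time Hypothesis. There is $c>0$ such that, for every sufficiently large fixed $N$, no deterministic algorithm achieves (1) in time $O(\ell^{cN})$ on all instances with $N$ variables. This holds even when $p=1$, $T_1=2$ and both exponents equal $1$.*

**Proof** By the sparsification lemma [22] and the standard reduction from 3-SAT, there is $c_0>0$ such that Subset Sum with $m$ positive items of $O(m)$ bits has no $O(2^{c_0m})$ algorithm. Let $w^*$ be the integer target and $W$ the sum of all items.

Split the items into $k=\lfloor N/5\rfloor$ groups of size at most $\lceil m/k\rceil$. Put $J=2^{\lceil m/k\rceil}$ and $\beta=1/(4J)$. List the subset sums of group $i$, with repetitions if necessary, as $w_{i,0},\dots,w_{i,J-1}$. Define

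$$
P_i=\operatorname{conv}\{(a,a^2,w_{i,a},y,ay)\mid a\in\{0,\dots,J-1\},\ y\in\{0,1/4\}\}\subset\mathbb R^5 .
$$

Take variables $(a_i,q_i,w_i,y_i,z_i)\in P_i$ for $i=1,\dots,k$, and fix any remaining variables at zero. Impose

$$
y_k=0,\qquad y_{i-1}=\beta(a_i+y_i)\quad(1\le i\le k),\qquad\sum_iw_i=w^*,
$$

where the equation for $i=1$ defines $y_0\in[0,1/4]$. Define linear functions by $s_k=0$ and $s_{i-1}=\beta^2(q_i+2z_i+s_i)$.

If the resulting polytope is empty, which linear programming detects, answer no. Otherwise maximize

$$
g=\frac{y_0+1}{1}\cdot\frac{y_0+1}{s_0+2y_0+1}=\frac{(y_0+1)^2}{(y_0+1)^2+(s_0-y_0^2)} .
$$

A point of $P_i$ is the expectation of $(X,X^2,w_{i,X},Y,XY)$ for some random pair with $X\in\{0,\dots,J-1\}$ and $Y\in\{0,1/4\}$. Put $V_i=\operatorname{Var}X=q_i-a_i^2$. With an independent copy $(X',Y')$, the integrality of $X$ gives

$$
|z_i-a_iy_i|=\tfrac12\big|\mathbb E(X-X')(Y-Y')\big|\le\tfrac18\mathbb E(X-X')^2=V_i/4 .
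$$

Therefore $s_{i-1}-y_{i-1}^2\ge\beta^2(V_i/2+s_i-y_i^2)$, and

$$
s_0-y_0^2\ge\tfrac12\beta^{2k}\sum_iV_i\ge0 .
$$

In particular, all denominators are positive and $\Lambda\le1$.

Suppose the Subset Sum instance has a solution. Take the corresponding integers $a_i$. The recursion keeps every $y_i$ in $[0,1/4]$, so $(a_i,a_i^2,w_{i,a_i},y_i,a_iy_i)\in P_i$. This feasible point has $s_0=y_0^2$ and $g=1$.

Suppose it has no solution. At any feasible point, let $a_i^*$ be a most likely value of $X$ in group $i$. Then

$$
\Pr(X\neq a_i^*)\le\Pr(X\ne X')\le2V_i,
$$

so $|w_i-w_{i,a_i^*}|\le2WV_i$. Since $\sum_iw_{i,a_i^*}$ is an integer different from $w^*$, we obtain $\sum_iV_i\ge1/(2W)$. Hence $g\le1-2^{-O(m+k)}$ throughout the polytope.

Accuracy $\delta=2^{-O(m+k)}$ therefore decides Subset Sum. Each $P_i$ is the convex hull of $2J$ points in dimension five. For fixed $N$, both $\ell$ and the construction time are thus at most $2^{O(m/k)}m^{O(1)}$, with an absolute constant in the exponent of $2$.

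An $O(\ell^{cN})$ algorithm would solve Subset Sum in time $2^{O((c+1/k)m)}$ times a polynomial in $m$. This is impossible for small $c$ and large $N$. ∎

Since $M\le\ell$, the factor $M^{O(N)}$ in Theorem 4 cannot be replaced by $f(N)M^{o(N)}$ for any function $f$, under the same hypothesis.

## 5 Concluding Remarks

For fixed numbers of variables and terms, (GLFP) can be solved in time nearly linear in the input length and the number of bits of accuracy, with polynomial factors for the numbers of constraints and ratios. The result allows binary exponents of either sign and degenerate sets of maximizers. Its main ingredient is a search that removes one logarithmic equation at the cost of a number of recursive calls that is doubly logarithmic in $1/\varepsilon$.

The result is a worst-case bound with large constants. When $N$ or $p$ is large and the required accuracy is low, the bounds in [1, 4–7] can be smaller. We do not know whether the exponential dependence on $p$ can be removed, for fixed $N$, while keeping the nearly linear dependence on $\ell$.
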